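# A sharp regularity threshold for reaching feasibility in MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maréchal's DC algorithm for MPCCs reaches a strongly stationary point under hypotheses that include the feasibility of its limit. Its analysis uses a constant $\alpha\in[0,1]$ which compares the distance to the complementarity set with the distance to the feasible set. We determine how large $\alpha$ must be for feasibility to be attainable. When the convex constraints define a rational polytope and $\alpha\ge 1/\sqrt2$, a feasible point can be computed in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, no smaller constant has this property, even if the feasible point is unique and satisfies MPCC-LICQ. For general convex sets accessed only through convex subproblems, we prove an unconditional exponential lower bound below the same threshold. Finally, with $m$ complementarity pairs, no concave Lipschitz penalty excludes infeasible local minimizers under a lower bound on $\alpha^2$ smaller than $1-1/(m+1)$. The order $1/m$ is exact for the Fischer–Burmeister penalty.

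**Keywords:** Complementarity constraints; DC programming; Linear regularity; Lower bounds

**Mathematics Subject Classification:** 90C33, 90C26, 90C60, 68Q17

## 1 Introduction

We consider mathematical programs with complementarity constraints (MPCCs), in which a function is minimized over the points $w=(x,y,z)$ of a convex set $\Omega$ that belong to $\Delta:=\{w\mid 0\le y\perp z\ge0\}$. Such constraints arise when the lower level of a bilevel program is replaced by its KKT system. They can also express binary variables, and deciding feasibility is NP-complete for linear constraints [8].

One approach is to penalize complementarity and apply the difference of convex functions algorithm (DCA). This was done for linear complementarity problems in [13], and for linear programs with complementarity constraints in [11]. Maréchal [14] uses concave penalties, which are exact for large penalty parameters when the linear regularity constant

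$$\alpha:=\inf\left\{\frac{\operatorname{dist}(w,\Delta)}{\operatorname{dist}(w,\Omega\cap\Delta)}\ \Big|\ w\in\Omega\setminus\Delta\right\}\tag{1.1}$$

is positive. Under the hypotheses of [14, Theorem 6.6], the resulting algorithm stops at a point which is strongly stationary *if it is feasible* and satisfies MPCC-LICQ. The feasibility of this point is left open in [14, Section 8].

Every feasible instance on a polytope has $\alpha>0$ [14, Corollary 4.4], so what matters is the size of $\alpha$. For two convex sets, any lower bound on this constant gives a global linear rate for alternating projections [2]. For an affine space and a set of sparse vectors, the authors of [10] derive a local rate from local linear regularity, and a global rate from restricted isometry conditions.

On the negative side, Paradise [16] shows that constraint satisfaction stays hard when the fraction of violated constraints is at least some small constant times the relative distance to a solution. Quadratic programming and norm maximization over polytopes are hard to approximate [4, 6]; see also [5] for the distance from a subspace to the vertices of a cube. These results do not locate the value of $\alpha$ at which feasibility becomes hard, and we know of no earlier result that does.

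We show that this value is $1/\sqrt2$, and that concave penalties do not reach it when $m\ge2$.

* If $\Omega$ is a rational polytope and $\alpha\ge1/\sqrt2$, a feasible point can be found in polynomial time (Theorem 4.2).
* For each fixed $a<1/\sqrt2$, this is impossible under the promise $\alpha\ge a$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 6.6). This is the main result. The hard instances have one feasible point, where MPCC-LICQ holds, and they satisfy all the hypotheses of [14, Theorem 6.6].
* Under the same promise, a method that accesses a general convex $\Omega$ only by solving convex subproblems needs exponentially many of them (Theorem 5.1).
* For every concave Lipschitz penalty and every $a<\sqrt{m/(m+1)}$, some instance with $\alpha>a$ has an infeasible strict local minimizer (Theorem 3.1). For the penalty used by the algorithm of [14], all critical points are feasible if $\alpha^2\ge1-1/(100m)$ and the penalty parameter is large (Theorem 3.3).

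Section 2 fixes the notation. Section 3 treats concave penalties, and Section 4 gives the algorithm. Sections 5 and 6 prove the two lower bounds that match it.

## 2 Definitions and preliminary results

We write $w=(x,y,z)\in\mathbb R^n$ with $y,z\in\mathbb R^m$; the block $x$ may be absent. Norms without a subscript are Euclidean, $\mathbf 1$ is the vector of ones, and $t^+:=\max\{t,0\}$ is applied componentwise. The MPCC is

$$\min f(w)\quad\text{subject to}\quad w\in\Omega\cap\Delta,$$

where $\Omega:=\{w\mid g(w)\le0,\ h(w)=0,\ y\ge0,\ z\ge0\}$ is bounded, $f$ is $C^1$, the components of $g$ are convex and $C^1$, and $h$ is affine. The points of $\Omega\cap\Delta$ are called *feasible*. A lower bound on $\alpha$ always includes the assumption that a feasible point exists, and $\alpha:=1$ if $\Omega\subset\Delta$.

For $w\in\Omega$, set $d(w):=\operatorname{dist}(w,\Delta)$ and $D(w):=\operatorname{dist}(w,\Omega\cap\Delta)$, and define the *gap* $G(w):=\langle y,z\rangle$. Then

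$$d(w)^2=\sum_{i=1}^m\min\{y_i,z_i\}^2,\qquad \alpha D(w)\le d(w)\le\sqrt{G(w)}.\tag{2.1}$$

The definition of $\Delta$ in [14] omits the sign constraints, but the proofs of Corollary 4.4 and Lemma 5.1 there use the distance in (2.1). We follow that reading.

**Definition 2.1.** *MPCC-LICQ* holds at a feasible point if the gradients of the components of $h$, of the active components of $g$, and of the vanishing coordinates among the $y_i$ and $z_i$ are linearly independent.

Strongly stationary points are feasible by definition, and a local minimizer satisfying MPCC-LICQ is strongly stationary [14, Theorem 2.4]. Hence, if there is exactly one feasible point and it satisfies MPCC-LICQ, finding it is the same task as finding a strongly stationary point.

**Definition 2.2.** A *concave penalty* is a concave Lipschitz function $\Phi:\mathbb R^{2m}_+\to\mathbb R_+$ which vanishes exactly where $\langle y,z\rangle=0$.

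Examples are $\sum_i\min\{y_i,z_i\}$ and the Fischer–Burmeister penalty $\Phi_0$, where

$$\Phi_\rho(w):=\sum_{i=1}^m\Big(y_i+z_i+\rho-\sqrt{y_i^2+z_i^2+\rho^2}\Big).$$

A point $w\in\Omega$ is *critical* for $f+\mu\Phi_0$ if some $\zeta\in-\partial(-\Phi_0)(w)$ satisfies

$$\langle\nabla f(w)+\mu\zeta,\,w'-w\rangle\ge0\quad\text{for all }w'\in\Omega.\tag{2.2}$$

Given a DC decomposition $f=f_1-f_2$, the algorithm DCAC-MPCC of [14] iterates

$$w^{k+1}\in\arg\min_{w\in\Omega}\ f_1(w)-\langle\nabla f_2(w^k)-\mu\nabla\Phi_{\rho_k}(w^k),w\rangle,\qquad\rho_k\to0.\tag{2.3}$$

Under the hypotheses of [14, Theorem 6.5], the limit is critical. The algorithm then applies a test and either stops or restarts. If the limit has no pair $(y_i,z_i)=(0,0)$, the test reduces to (2.2).

The lower bounds of Sections 5 and 6 use the sets

$$\Omega(P):=\{(y,\mathbf 1-y)\mid y\in P\},\qquad P\subset[0,1]^m\text{ compact and convex}.$$

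On such a set, $G(w)=\frac14\big(m-\|2y-\mathbf 1\|^2\big)\le m/4$.

**Lemma 2.3.** *Let $\sigma\in P\cap\{0,1\}^m$ and $0<\varepsilon<1$. Suppose that for every $y\in P$ the numbers $r_i:=|y_i-\sigma_i|$ satisfy*

$$\sum_i(2r_i-1)^+\le\varepsilon\|r\|^2.\tag{2.4}$$

*Then $w_\sigma:=(\sigma,\mathbf 1-\sigma)$ is the only feasible point of $\Omega(P)$, and $\alpha^2\ge(1-\varepsilon)/2$.*

*Proof.* We have $\|w-w_\sigma\|^2=2\|r\|^2$ and

$$d(w)^2=\sum_i\min\{r_i,1-r_i\}^2=\|r\|^2-\sum_i(2r_i-1)^+\ge(1-\varepsilon)\|r\|^2.\qquad\square$$

We also need the Valiant–Vazirani theorem. Its restriction to 3-CNF formulas, with at most three literals per clause, follows from the usual conversion that preserves the number of satisfying assignments.

**Theorem 2.4.** [18] *Suppose that a randomized polynomial-time algorithm always rejects unsatisfiable 3-CNF formulas, and accepts with probability at least $1/2$ those with exactly one satisfying assignment. Then $\mathrm{NP}=\mathrm{RP}$.*

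## 3 Infeasible critical points of concave penalties

Moving each of the $m$ pairs by about $1/m$ costs little in the Euclidean norm. For a concave penalty, it can nevertheless cancel the first-order gain from repairing one violated pair.

**Theorem 3.1.** *Let $\Phi$ be a concave penalty and $0<a<\sqrt{m/(m+1)}$. There is a polytope $\Omega\subset\mathbb R^{2m}_+$ with the following properties.*

1. *We have $\alpha>a$. There is exactly one feasible point, and it satisfies MPCC-LICQ.*
2. *There are $\gamma>0$ and a point $\bar w\in\Omega$ with positive coordinates, at which $\Phi$ is differentiable, such that*
$$\langle\nabla\Phi(\bar w),w-\bar w\rangle\ge\gamma\|w-\bar w\|\quad\text{for all }w\in\Omega.\tag{3.1}$$

*In particular, $\bar w$ is an infeasible strict local minimizer of $f+\mu\Phi$ on $\Omega$ whenever $\mu\gamma>\|\nabla f(\bar w)\|$.*

*Proof.* **Step 1: choice of two points.** Let $\kappa_i:=\lim_{\tau\downarrow0}\Phi(\tau e_i,\tau e_i)/\tau$. This limit exists and is positive by concavity, and it is finite because $\Phi$ is Lipschitz. Renumber the pairs so that $\kappa_1$ is the smallest.

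A concave function is differentiable on a dense subset of the open orthant. We can therefore choose $\tau_j\downarrow0$ and points of differentiability $w^j>0$ with $w^j/\tau_j\to(e_1,e_1)$. After passing to a subsequence, $\nabla\Phi(w^j)\to\zeta=(\zeta^y,\zeta^z)$. For all $w\ge0$,

$$\Phi(w)\le\Phi(w^j)+\langle\nabla\Phi(w^j),w-w^j\rangle.$$

Letting $j\to\infty$ gives $\Phi(w)\le\langle\zeta,w\rangle$, so $\zeta_i^y+\zeta_i^z\ge\kappa_i\ge\kappa_1$. Taking $w=0$ and dividing by $\tau_j$ gives $\zeta_1^y+\zeta_1^z\le\kappa_1$ in the limit. Exchanging the names of $y_i$ and $z_i$ where necessary, we may assume $\zeta_i^y\ge\zeta_i^z$ for all $i$. Then $\zeta_i^y\ge\kappa_1/2\ge\zeta_1^z$.

Choose $t>1/m$ with $(1+mt^2)^{-1/2}>a$, and set $\hat w^j:=\tau_j(e_1+t\mathbf 1,0)$. Then

$$\tau_j^{-1}\langle\nabla\Phi(w^j),\hat w^j-w^j\rangle\to t\sum_i\zeta_i^y-\zeta_1^z\ge(mt-1)\frac{\kappa_1}2>0.$$

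For a large $j$, the points $\bar w=(\bar y,\bar z):=w^j$ and $\hat w=(\hat y,0):=\hat w^j$ therefore satisfy

$$\langle\nabla\Phi(\bar w),\hat w-\bar w\rangle>0,\qquad a':=\frac{1-\|(\bar z-\bar y)^+\|/\bar z_1}{\sqrt{1+\|\bar y-\hat y\|^2/\bar z_1^2}}>a,$$

because the last quotient tends to $(1+mt^2)^{-1/2}$.

**Step 2: the polytope.** Put $Y(z):=\hat y+(z_1/\bar z_1)(\bar y-\hat y)$ and $Z_0:=\operatorname{conv}\{0,\eta e_1,\dots,\eta e_m\}$. Since $\hat y>0$, we can take $\eta>0$ so small that

$$Y(z')\ge z'\quad\text{and}\quad\langle\nabla\Phi(\bar w),(Y(z'),z')-\bar w\rangle>0\qquad\text{for all }z'\in Z_0.$$

Let $Z:=\operatorname{conv}(Z_0\cup\{\bar z\})$ and $\Omega:=\{(Y(z),z)\mid z\in Z\}$. Every $w\in\Omega$ has the form $(1-s)(Y(z'),z')+s\bar w$ with $z'\in Z_0$ and $s\in[0,1]$. Hence $\Omega\subset\mathbb R^{2m}_+$, and (3.1) follows from the compactness of $Z_0$.

For such a point, $(z-y)^+\le s(\bar z-\bar y)^+$ and $s\le z_1/\bar z_1\le\|z\|/\bar z_1$. Thus

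$$d(w)=\|z-(z-y)^+\|\ge\Big(1-\frac{\|(\bar z-\bar y)^+\|}{\bar z_1}\Big)\|z\|,\qquad\|w-\hat w\|^2\le\Big(1+\frac{\|\bar y-\hat y\|^2}{\bar z_1^2}\Big)\|z\|^2.$$

So $d(w)\ge a'\|w-\hat w\|$. This shows that $\hat w$ is the only feasible point and that $\alpha\ge a'$.

Describe $\Omega$ by $y=Y(z)$, the sign constraints, and the remaining facets of $Z$. Near $0$ the set $Z$ coincides with $\mathbb R^m_+$, so these facets are inactive at $\hat w$. The gradients of the components of $y-Y(z)$ and of $z$ are linearly independent, which is MPCC-LICQ. $\square$

**Corollary 3.2.** *Take $\Omega$ from Theorem 3.1 with $\Phi=\Phi_0$, and let $f_1=f_2=\frac12\|\cdot\|^2$. For every $\mu>0$, DCAC-MPCC stops at the infeasible point $\bar w$ if $w^0$ is close enough to $\bar w$ and all $\rho_k$ are small enough.*

*Proof.* Step (2.3) projects $w^k-\mu\nabla\Phi_{\rho_k}(w^k)$ onto $\Omega$. By (3.1), the projection is $\bar w$ whenever

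$$\|w^k-\bar w\|+\mu\|\nabla\Phi_{\rho_k}(w^k)-\nabla\Phi_0(\bar w)\|\le\mu\gamma.$$

This holds for $(w^k,\rho_k)$ near $(\bar w,0)$, so $w^k=\bar w$ for all $k\ge1$. The point $\bar w$ is critical and has positive coordinates, so it passes the stopping test. $\square$

The next theorem shows that the order $1/m$ is correct. In its range, the feasibility assumption in [14, Theorems 6.5 and 6.6] holds automatically.

**Theorem 3.3.** *Suppose that $\alpha^2\ge1-1/(100m)$, that $f$ is $L$-Lipschitz on $\Omega$, and that $\mu>12L$. Then every critical point of $f+\mu\Phi_0$ is feasible.*

*Proof.* Let $w\in\Omega$, let $w^*$ be a nearest feasible point, and let $\zeta\in-\partial(-\Phi_0)(w)$. Denote by $\zeta_i,\delta_i\in\mathbb R^2$ the $i$-th pairs of $\zeta$ and $w^*-w$. Put

$$s_i:=\min\{y_i,z_i\},\qquad \beta_i:=\big(\|\delta_i\|^2-s_i^2\big)^{1/2},\qquad\kappa:=1-1/\sqrt2.$$

We claim that

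$$\langle\zeta_i,\delta_i\rangle\le-\kappa s_i+2\beta_i.\tag{3.2}$$

By symmetry assume $z_i^*=0$. Then $\beta_i^2=(y_i^*-y_i)^2+z_i^2-s_i^2$, so $|y_i^*-y_i|\le\beta_i$ and $z_i-s_i\le\beta_i$. If $y_i=z_i=0$, then $\|\zeta_i-(1,1)\|\le1$ and (3.2) follows. Otherwise,

$$\langle\zeta_i,\delta_i\rangle\le\beta_i-\psi(z_i),\qquad\psi(t):=t-\frac{t^2}{\sqrt{y_i^2+t^2}}.$$

If $z_i\le y_i$ or $y_i=0$, then $\psi(z_i)\ge\kappa s_i$. If $z_i>y_i>0$, use $\psi(y_i)=\kappa s_i$ and $\psi'(t)=1-2u+u^3\ge-1$, where $u=t/\sqrt{y_i^2+t^2}$. They give $\psi(z_i)\ge\kappa s_i-(z_i-s_i)\ge\kappa s_i-\beta_i$. This proves (3.2).

Write $D=D(w)$. We have $\sum_is_i\ge d(w)\ge\alpha D$ and

$$\sum_i\beta_i\le\sqrt{m\big(D^2-d(w)^2\big)}\le D\sqrt{m(1-\alpha^2)}\le D/10.$$

Since $\kappa\alpha>0.29$, it follows that $\langle\zeta,w^*-w\rangle\le-D/12$. If (2.2) holds, taking $w'=w^*$ gives $0\le(L-\mu/12)D$. Hence $D=0$. $\square$

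## 4 Reaching feasibility when $\alpha\ge1/\sqrt2$

We now give up concavity and use the standard decomposition $G=\frac14\|y+z\|^2-\frac14\|y-z\|^2$; see [11, 13] for DC methods applied to the gap. For $t\in\mathbb R^m$, let $W(t)$ be a minimizer over $\Omega$ of the convex quadratic function

$$Q_t(w):=G(w)+\tfrac14\|y-z-t\|^2=\tfrac14\|y+z\|^2-\tfrac12\langle t,y-z\rangle+\tfrac14\|t\|^2.$$

The DCA for this decomposition is $w^{k+1}=W(y^k-z^k)$. We analyze it by evaluating the majorant $Q_t$ at a solution, as is done for projected gradient methods in [3].

**Lemma 4.1.** *For every $w\in\Omega$ there is $v\in\mathbb R^m$ such that $\alpha^2\|v\|^2\le2G(w)$ and*

$$G\big(W(y-z+u)\big)\le\tfrac14\|v-u\|^2\quad\text{for all }u\in\mathbb R^m.$$

*Proof.* Let $w^*$ be a nearest feasible point and $v:=(y^*-z^*)-(y-z)$. Then $\|v\|^2\le2D(w)^2$, and (2.1) gives the first bound. For $t=y-z+u$ we have $G(W(t))\le Q_t(W(t))\le Q_t(w^*)=\frac14\|v-u\|^2$. $\square$

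**Theorem 4.2.** *The following statements hold.*

1. *If $\alpha>1/\sqrt2$, the DCA started at any $w^0\in\Omega$ satisfies $\alpha^2D(w^k)^2\le G(w^k)\le(2\alpha^2)^{-k}G(w^0)$.*
2. *If $\alpha\ge1/\sqrt2$, then from any $w\in\Omega$, at most $2m+1$ evaluations of $W$ give $w^+\in\Omega$ with $\sqrt{G(w^+)}\le\big(1-\frac1{64m}\big)\sqrt{G(w)}$.*
3. *If $\alpha\ge1/\sqrt2$ and $\Omega$ is a polytope given by rational linear constraints, a feasible point can be computed exactly in polynomial time.*

*Proof.* 1. Apply Lemma 4.1 with $u=0$, and then (2.1).

2. We may assume $G:=G(w)>0$. The vector of Lemma 4.1 satisfies $\|v\|^2\le4G$. Let $s$ be the integer power of $2$ with $G/(4m)<s^2\le G/m$, and consider the offsets $u\in\{0,\pm se_1,\dots,\pm se_m\}$.

If $\|v\|^2\le G$, take $u=0$. Otherwise some $|v_i|\ge s$, and $u=s\operatorname{sign}(v_i)e_i$ gives $\|v-u\|^2\le\|v\|^2-s^2\le4G\big(1-\frac1{16m}\big)$. In both cases,

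$$\tfrac12\|v-u\|\le\Big(1-\frac1{32m}\Big)\sqrt G.$$

For each offset, round the coordinates of $y-z+u$ to multiples of $s/(32m)$ and evaluate $W$ there. Rounding moves the vector by at most $\sqrt G/(32m)$. By Lemma 4.1, the answer with the smallest gap satisfies the claim.

3. By Cramer's rule, we can compute an integer $K$, polynomially bounded in the input size, such that every nonzero coordinate of a vertex of $\Omega$ has absolute value in $[2^{-K},2^K]$. Find a point of $\Omega$ by linear programming, and repeat the step of item 2 until $G(w)<4^{-K}/m$. This takes $O(m(K+\log m))$ steps. Because of the rounding, the arguments of $W$ have polynomial size, uniformly over all steps. Each evaluation is a convex quadratic program, which can be solved exactly in polynomial time [12].

Select a smallest coordinate in each pair of the final point $w$, and let $\lambda$ be the linear function that sums the selected coordinates. Then $\lambda(w)\le\sqrt{mG(w)}<2^{-K}$. At a vertex of $\Omega$, the value of $\lambda$ is either $0$ or at least $2^{-K}$. Hence $\min_\Omega\lambda=0$, and any solution of this linear program is feasible. $\square$

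## 5 A lower bound on the number of convex subproblems

A *subproblem oracle* for $\Omega$ receives a differentiable convex function and returns one of its minimizers over $\Omega$. Both (2.3) and the evaluation of $W$ are calls to such an oracle. We consider methods that learn about $\Omega$ only in this way.

The example hides a spike outside a round body, as in lower bounds for approximating radii [7]. It is also the model for Section 6.

**Theorem 5.1.** *Let $0<\varepsilon<1/64$. There is a family of sets $\Omega(P)\subset\mathbb R^{2m}$ with subproblem oracles, each with one feasible point and $\alpha^2\ge(1-64\varepsilon)/2$, such that the following holds. For every randomized method making at most $N$ calls, there is a member on which it outputs $w\in\Omega(P)$ with $G(w)\le m/8$ with probability at most $(N+1)e^{-\varepsilon^2m/2}$.*

By comparison, Theorem 4.2 halves the gap with $O(m^2)$ calls when $\alpha\ge1/\sqrt2$. When $\alpha>1/\sqrt2$, a number of calls depending only on $\alpha$ suffices.

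*Proof.* Use the coordinates $u=2y-\mathbf 1$. Let $B:=\{u\in[-1,1]^m\mid\|u\|\le\varepsilon\sqrt m\}$. For $\omega\in\{-1,1\}^m$, let $K_\omega:=\operatorname{conv}(B\cup\{\omega\})$ and $P:=(\mathbf 1+K_\omega)/2$.

We apply Lemma 2.3 with $\sigma=(\mathbf 1+\omega)/2$. Let $u=(1-s)\omega+sb$ with $b\in B$ and $s\in[0,1]$. Then $2r_i-1=-\omega_iu_i$. If $s\le1/2$, the left side of (2.4) vanishes. Otherwise it is at most $\|b\|_1\le\varepsilon m$, while $\|r\|^2=s^2\|b-\omega\|^2/4\ge m/64$. So (2.4) holds with constant $64\varepsilon$.

Let $h_B$ be the support function of $B$, and draw $\omega$ uniformly. For every fixed $\zeta\in\mathbb R^m$,

$$\Pr\big[\langle\zeta,\omega\rangle>h_B(\zeta)\big]\le e^{-\varepsilon^2m/2}.\tag{5.1}$$

This is the upper tail bound of [15]. Indeed, $B$ is the intersection of a cube and a ball, so $h_B(\zeta)=\|\zeta'\|_1+\varepsilon\sqrt m\|\zeta''\|$ for some decomposition $\zeta=\zeta'+\zeta''$. Hoeffding's inequality then applies to $\langle\zeta'',\omega\rangle$.

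For each query $F$, viewed as a function of $u$, fix a minimizer $u_F$ over $B$. The oracle returns $u_F$ whenever it also minimizes $F$ over $K_\omega$. With $\zeta=-\nabla F(u_F)$ we have $\langle\zeta,u_F\rangle=h_B(\zeta)$, so $u_F$ is returned unless the event in (5.1) occurs.

Fix the random choices of the method and run it with the answers $u_F$. Its queries and its output $u$ do not depend on $\omega$. The true run differs from this one with probability at most $Ne^{-\varepsilon^2m/2}$. The output $u$ is successful only if $\|u\|^2\ge m/2$ and $u\in K_\omega$. In that case

$$h_B(u)<\|u\|^2\le\max\{h_B(u),\langle u,\omega\rangle\},$$

so the event in (5.1) occurs for $\zeta=u$. The success probability averaged over $\omega$ is therefore at most $(N+1)e^{-\varepsilon^2m/2}$, and some $\omega$ attains at most the average. $\square$

## 6 Hardness for linear constraints when $\alpha<1/\sqrt2$

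We now build explicit polytopes that behave like $K_\omega$. The difficulty is that (2.4) must hold at *every* point, including those near the solution. We arrange that a point can be wrong by more than $1/2$ in one coordinate only if it is far from the solution on average.

The ingredients are the low-degree extension [1], lifted variables in the style of Sherali and Adams [17], and the Hadamard code. Exact linear consistency between local views of a polynomial was used for lattice problems in [9]. The proof does not use the PCP theorem.

Fix $\varepsilon\in(0,1)$, and then a constant integer $k\ge3$ such that

$$\theta:=\big(k(4/5)^{k-1}\big)^{1/2}\quad\text{satisfies}\quad3(100k)^2\theta\le\varepsilon.\tag{6.1}$$

The symbol $\mathbb E$ denotes a uniform average.

### 6.1 Encoding a formula

Let $\varphi$ be a 3-CNF formula with $N$ variables, and let $\ell\ge2$ be the least integer with $\ell^\ell\ge N$. Add variables, fixed by unit clauses, until there are $\ell^\ell$ of them. Add tautological clauses so that every variable occurs. The number of satisfying assignments is unchanged.

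Let $q$ be the least power of $2$ with $q\ge20k\ell^2$, and let $\mathbb F$ be the field with $q$ elements. Choose $H\subset\mathbb F$ with $|H|=\ell$, and identify the variables with the subset $H^\ell$ of $V:=\mathbb F^\ell$.

A *constraint* consists of a set $C\subset V$ and a set $R_C\subset\mathbb F^C$ of allowed labels. We use two kinds.

* For each axis-parallel line $C$, the labels are the polynomials of degree less than $\ell$ in the free coordinate.
* For each clause, $C$ is its set of variables and the labels are its satisfying $\{0,1\}$-assignments.

Different clauses give different constraints, even if they have the same variables. A *solution* is a map $X:V\to\mathbb F$ with $X|_C\in R_C$ for all constraints. By interpolation in one coordinate after another, each map on $H^\ell$ has exactly one extension satisfying the line constraints. So solutions correspond bijectively to satisfying assignments of $\varphi$.

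We have $\ell=O(\log N)$ and $\ell^\ell=O(\ell N)$. The number of points of $V$ and the number of labels of a line both equal $q^\ell\le(40k)^\ell\ell^{2\ell}$, which is polynomial in $N$.

A *local state* $p$ is a family of probability distributions, $p_v$ on $\mathbb F$ for $v\in V$ and $p_C$ on $R_C$ for each constraint, such that the marginal of $p_C$ at every $v\in C$ is $p_v$. Every solution defines a local state made of Dirac measures.

**Lemma 6.1.** *For local states $p,p'$, let $\delta(v):=1-\langle p_v,p'_v\rangle$ and $\delta(C):=1-\langle p_C,p'_C\rangle$. Then, for every line $C$ and every $v\in C$,*

$$\delta(v)\le\delta(C)\le\mathbb E_{v'\in V}\,\delta(v')+\frac1{20k}.$$

*Proof.* Draw labels $c\sim p_C$ and $c'\sim p'_C$ independently. Then $\delta(v)=\Pr[c(v)\ne c'(v)]$ and $\delta(C)=\Pr[c\ne c']$. Distinct labels agree at fewer than $\ell$ points of $C$, so

$$\delta(v)\le\delta(C)\le\mathbb E_{v'\in C}\,\delta(v')+\ell/q.$$

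Apply this inequality to each $v'\in C$ along a second coordinate direction, and continue through all $\ell$ directions. The average becomes the average over $V$, and the errors add up to $\ell^2/q\le1/(20k)$. $\square$

**Lemma 6.2.** *If a local state satisfies $\mathbb E_v\|p_v\|^2>4/5$, then there is a solution $X$ with $p_v(X(v))>3/4$ for every $v\in V$.*

*Proof.* Lemma 6.1 with $p'=p$ gives $\|p_v\|^2>3/4$ for all points and $\|p_C\|^2>3/4$ for all lines. Each of these distributions therefore has an atom of mass greater than $3/4$. Let $X(v)$ be this atom for $p_v$.

On a line $C$, the heavy label $c$ satisfies $p_v(c(v))>3/4$ for all $v\in C$, so $c=X|_C$. For a clause $C$, a sample from $p_C$ differs from $X|_C$ with probability less than $3/4$, so $X|_C\in R_C$. $\square$

### 6.2 The polytope

An *event* is a set $E\subset V\times\mathbb F$. We introduce variables $\pi(E)\in[0,1]$ for $|E|\le k$, and $\pi(E,C,c)\in[0,1]$ for $|E|<k$ and $c\in R_C$. For all $|E|<k$, all constraints $C$, all $v\in C$ and all $b\in\mathbb F$, we impose

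$$\pi(\emptyset)=1,\qquad\sum_{c\in R_C}\pi(E,C,c)=\pi(E),\qquad\sum_{c\in R_C,\ c(v)=b}\pi(E,C,c)=\pi(E\cup\{(v,b)\}).\tag{6.2}$$

These equations have three consequences.

* For $|E|<k$ and $v\in V$, we have $\sum_b\pi(E\cup\{(v,b)\})=\pi(E)$. In particular, $\pi(E)$ does not increase when $E$ grows.
* For $\mathbf v\in V^k$, the formula $\pi_{\mathbf v}(\mathbf b):=\pi(\{(v_1,b_1),\dots,(v_k,b_k)\})$ defines a probability distribution on $\mathbb F^k$. Its $j$-th marginal is $b\mapsto\pi(\{(v_j,b)\})$.
* If $|E|<k$ and $\pi(E)>0$, then $p^E_v(b):=\pi(E\cup\{(v,b)\})/\pi(E)$ and $p^E_C(c):=\pi(E,C,c)/\pi(E)$ form a local state. It satisfies $p_v^E(b)=1$ for $(v,b)\in E$.

Call a pair $(v,b)$ *false* if no solution has $X(v)=b$. Let $\mathcal B(\mathbf v)$ be the set of $\mathbf b\in\mathbb F^k$ for which some $(v_j,b_j)$ is false.

**Lemma 6.3.** *Every $\pi$ satisfying (6.2) has $\mathbb E_{\mathbf v\in V^k}\sum_{\mathbf b\in\mathcal B(\mathbf v)}\pi_{\mathbf v}(\mathbf b)^2\le\theta^2$.*

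*Proof.* Suppose that $|E|<k$ and that $E$ contains a false pair $(v_0,b_0)$. If $\pi(E)>0$, then $p^E_{v_0}(X(v_0))=0$ for every solution $X$. Lemma 6.2 therefore gives

$$\mathbb E_v\sum_b\pi(E\cup\{(v,b)\})^2\le\tfrac45\,\pi(E)^2.$$

This also holds when $\pi(E)=0$.

Fix an index $j$ and a false pair $(v_j,b_j)$, and apply the inequality once for each of the other $k-1$ positions. The sum of $\pi_{\mathbf v}(\mathbf b)^2$ over the other $b_i$, averaged over the other $v_i$, is at most $(4/5)^{k-1}\pi(\{(v_j,b_j)\})^2$. Summing over the false $b_j$ gives at most $(4/5)^{k-1}$. Now average over $v_j$ and sum over $j$. $\square$

Let $M$ be the number of variables introduced so far. For each $\mathbf v\in V^k$ and each of the $q^k$ additive characters $\chi:\mathbb F^k\to\{-1,1\}$, add $M$ *output variables*, all subject to

$$\xi(\mathbf v,\chi,j)=\sum_{\mathbf b:\ \chi(\mathbf b)=1}\pi_{\mathbf v}(\mathbf b),\qquad j=1,\dots,M.\tag{6.3}$$

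Let $y=(\pi,\xi)\in\mathbb R^m$, write (6.2) and (6.3) as $Ay=\beta$, and set

$$P_0:=\{y\in[0,1]^m\mid Ay=\beta\}.$$

Since $k$ is constant, this system has polynomial size. Its data are integers of absolute value at most $q^k\le m$. From $m\ge Mq^k$ and $\theta\ge2^{-k}$ we get

$$1\le M\le\theta m,\qquad M\le m/2,\qquad m\ge80k.\tag{6.4}$$

A solution $X$ defines a point $\sigma\in P_0\cap\{0,1\}^m$. At this point, $\pi(E)=1$ exactly when $E$ lies in the graph of $X$, and $\pi(E,C,c)=1$ exactly when in addition $c=X|_C$.

**Proposition 6.4.** *Let $y\in P_0$.*

1. *If $\varphi$ is unsatisfiable, then $\|2y-\mathbf 1\|^2\le2\theta m$.*
2. *If $\varphi$ has exactly one satisfying assignment, let $\sigma$ be the corresponding point and $r_i:=|y_i-\sigma_i|$. Then $\sum_i(2r_i-1)^+\le2\theta m$. Moreover, $\|r\|_\infty\ge1/4$ implies $\|r\|_1\ge m/(64k)$.*

*Proof.* Put $S(\mathbf v,\chi):=\sum_{\mathbf b\in\mathcal B(\mathbf v)}\pi_{\mathbf v}(\mathbf b)\chi(\mathbf b)$. Orthogonality of characters and Lemma 6.3 give

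$$\mathbb E_{\mathbf v,\chi}\,S^2\le\theta^2,\qquad\text{hence}\qquad\mathbb E_{\mathbf v,\chi}\,|S|\le\theta.\tag{6.5}$$

If $\varphi$ is unsatisfiable, every pair is false and $2\xi-1=S$. Thus $\|2y-\mathbf 1\|^2\le M+\theta^2m\le2\theta m$, which is item 1.

For item 2, let $X$ be the unique solution and $X(\mathbf v):=(X(v_1),\dots,X(v_k))$. Then $\mathcal B(\mathbf v)=\mathbb F^k\setminus\{X(\mathbf v)\}$. At an output coordinate $i=(\mathbf v,\chi,j)$,

$$r_i=\sum_{\mathbf b:\ \chi(\mathbf b)\ne\chi(X(\mathbf v))}\pi_{\mathbf v}(\mathbf b).\tag{6.6}$$

**Step 1: the total excess is small.** By (6.6),

$$2r_i-1=-\pi_{\mathbf v}(X(\mathbf v))-\chi(X(\mathbf v))S(\mathbf v,\chi)\le|S(\mathbf v,\chi)|.$$

By (6.5), the output coordinates contribute at most $\theta m$ to $\sum_i(2r_i-1)^+$. The other coordinates contribute at most $M\le\theta m$.

**Step 2: the point marginals control every coordinate.** Let $t(v):=1-p_v^\emptyset(X(v))$ and $T:=\max_vt(v)$. The marginals of $\pi_{\mathbf v}$ and the union bound give

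$$t(v_1)\le1-\pi_{\mathbf v}(X(\mathbf v))\le kT.\tag{6.7}$$

We show that $\|r\|_\infty\le(k+3)T$. For output coordinates this follows from (6.6) and (6.7). If $E$ contains a false pair, then $\pi(E)\le T$, and the same bound holds for each $\pi(E,C,c)$.

Now let $E$ lie in the graph of $X$. Then $1-\pi(E)\le kT$: this is trivial for $E=\emptyset$, and otherwise follows from (6.7) by listing $E$ with repetitions. Suppose also that $|E|<k$, and fix a constraint $C$. For each $v\in C$,

$$\sum_{c:\ c(v)\ne X(v)}\pi(E,C,c)=\sum_{b\ne X(v)}\pi(E\cup\{(v,b)\})\le t(v)\le T.$$

Every label $c\ne X|_C$ differs from $X$ on at least a third of $C$, for both lines and clauses. Averaging over $v\in C$ gives $\sum_{c\ne X|_C}\pi(E,C,c)\le3T$. Consequently $1-\pi(E,C,X|_C)\le(k+3)T$, and all coordinates are covered.

**Step 3: one large error spreads.** Suppose $\|r\|_\infty\ge1/4$. Since $k+3\le2k$, Step 2 gives $T\ge1/(8k)$. Apply Lemma 6.1 to $p^\emptyset$ and the Dirac state of $X$:

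$$\mathbb E_v\,t(v)\ge\frac1{8k}-\frac1{20k}\ge\frac1{16k}.$$

Exactly half of the characters separate two distinct points of $\mathbb F^k$. By (6.6) and (6.7), the average of $r_i$ over the output coordinates is therefore at least $\frac12\mathbb E_v\,t(v)\ge1/(32k)$. There are at least $m/2$ output coordinates, so $\|r\|_1\ge m/(64k)$. $\square$

### 6.3 The hardness theorem

The equations $Ay=\beta$ would violate MPCC-LICQ, so we relax them slightly. Set

$$\Lambda:=(m+1)!\,m^{m+1},\qquad\tau:=\frac1{4m\Lambda},\qquad P:=\{y\in[0,1]^m\mid\|Ay-\beta\|_\infty\le\tau\}.$$

The polytope $P$ can be written down from $\varphi$ in polynomial time.

**Lemma 6.5.** *For every $y\in P$ there is $y'\in P_0$ with $\|y-y'\|_1\le1/4$.*

*Proof.* Consider the polytope $\{(y,s)\in[0,1]^{m+1}\mid\|Ay-\beta\|_\infty\le s\}$. By Cramer's rule, each of its vertices has $s=0$ or $s\ge1/\Lambda$. Write $(y,\tau)$ as a convex combination of vertices. Those with $s>0$ have total weight $\lambda\le\Lambda\tau=1/(4m)$. Hence $y=(1-\lambda)y'+\lambda y''$ with $y'\in P_0$ and $y''\in[0,1]^m$, and $\|y-y'\|_1\le\lambda m\le1/4$. $\square$

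**Theorem 6.6.** *Fix $\varepsilon\in(0,1)$. Consider the rational polytopes of the form $\Omega(P)$ which have exactly one feasible point, satisfy MPCC-LICQ there, and have*

$$\alpha^2\ge\frac{1-\varepsilon}2.$$

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, on every such instance and with probability at least $1/2$, a point $w\in\Omega(P)$ with $\langle y,z\rangle<(1-\varepsilon)m/4$. In particular, no such algorithm finds the feasible point.*

Every point of $\Omega(P)$ has $\langle y,z\rangle\le m/4$, so the theorem rules out any constant-factor improvement on the trivial bound.

*Proof.* Construct $P$ from $\varphi$ as above. For $y\in P$, let $y'\in P_0$ be given by Lemma 6.5.

Suppose first that $\varphi$ has exactly one satisfying assignment. We verify (2.4). If $\|r\|_\infty\le1/2$, its left side is zero. Otherwise $\|y'-\sigma\|_\infty\ge1/4$, and Proposition 6.4 together with (6.4) gives

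$$\|r\|_1\ge\frac m{64k}-\frac14\ge\frac m{100k},\qquad\sum_i(2r_i-1)^+\le2\theta m+\frac12\le3\theta m.$$

By the Cauchy–Schwarz inequality, $\|r\|^2\ge m/(100k)^2$, so (6.1) yields (2.4). By Lemma 2.3, $w_\sigma$ is the only feasible point and $\alpha^2\ge(1-\varepsilon)/2$.

Describe $\Omega(P)$ by $y+z=\mathbf 1$, the sign constraints, and $-\tau\mathbf 1\le Ay-\beta\le\tau\mathbf 1$. The last inequalities are inactive at $w_\sigma$. Each pair carries one equation and one active sign constraint, with independent gradients. Thus MPCC-LICQ holds.

Suppose next that $\varphi$ is unsatisfiable. The function $\sum_iy_i(1-y_i)$ is $1$-Lipschitz on $[0,1]^m$ for the norm $\|\cdot\|_1$. By Proposition 6.4 and (6.4), every $w\in\Omega(P)$ satisfies

$$G(w)\ge(1-2\theta)\frac m4-\frac14\ge(1-3\theta)\frac m4\ge(1-\varepsilon)\frac m4.$$

Given an algorithm as in the statement, run it on $\Omega(P)$ up to its time bound. Accept $\varphi$ if the output lies in $\Omega(P)$ and has gap less than $(1-\varepsilon)m/4$. This test never accepts an unsatisfiable formula, and it accepts a uniquely satisfiable one with probability at least $1/2$. Theorem 2.4 gives $\mathrm{NP}=\mathrm{RP}$. $\square$

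**Remark 6.7.** With $f_1=f_2=\frac12\|\cdot\|^2$ and any $\mu>0$, these instances satisfy all the hypotheses of [14, Theorem 6.6]. Only the finiteness of the critical set needs an argument. On the affine space $y+z=\mathbf 1$, the function $\Phi_0$ is smooth and strictly concave. A critical point in the relative interior of a face is therefore the unique maximizer of $\Phi_0$ on that face, and there are finitely many faces.

## 7 Conclusion and future works

The feasibility assumption in [14] holds automatically for large $\mu$ when $1-\alpha^2\le1/(100m)$. It can fail under any weaker bound than $1-\alpha^2\le1/(m+1)$, and every other concave penalty also has infeasible local minimizers in that range. Working with the gap instead gives feasibility on rational polytopes in polynomial time down to $\alpha=1/\sqrt2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method lowers this constant.

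The positive results concern feasibility only, and do not bound the cost of going from a feasible point to a strongly stationary one. We do not know the exact constant in Theorem 3.3. We also do not know whether Theorem 6.6 holds under the weaker assumption $\mathrm P\ne\mathrm{NP}$, since our bound on $\alpha$ uses the uniqueness of the satisfying assignment.
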